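# A Short Proof of the Conjugacy between Polyhedral M-convex and L-convex Functions

Claude

*Autonomous unpublished manuscript*

Murota and Shioura proved in 2000 that the Legendre–Fenchel transformation is a bijection between polyhedral M-convex functions and polyhedral L-convex functions. We give a short proof of this theorem that uses only the axioms and textbook convex analysis. After a small quadratic term is added to an M-convex function, a single exchange yields a monotonicity property of the gradient of the conjugate, and submodularity follows by differentiating along one segment. No structure theory of M-convex sets or functions is needed. For the converse we shorten the lattice argument of Murota and Shioura. The same method recovers their local characterizations of the two polyhedral classes and their extension of the conjugacy to closed proper convex functions.

*Key Words:* discrete convex analysis, M-convex function, L-convex function, conjugate function, submodularity, polyhedral convex function

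## 1. INTRODUCTION

A matroid can be described either by the exchange property of its bases or by the submodularity of its rank function. In discrete convex analysis [11, 12], this equivalence becomes a conjugacy between two classes of functions. Murota and Shioura [13] carried it over from integer to real variables.

Let $V$ be a nonempty finite set. A polyhedral convex function $f:\mathbf R^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain is *M-convex* if it has the following property, where $\chi_u$ is the unit vector of $u\in V$.

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $u\in V$ with $x(u)>y(u)$, there are $v\in V$ with $x(v)<y(v)$ and $\alpha_0>0$ such that
$$f(x)+f(y)\ge f(x-\alpha(\chi_u-\chi_v))+f(y+\alpha(\chi_u-\chi_v))\qquad(0\le\alpha\le\alpha_0).$$

A polyhedral convex function $g:\mathbf R^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain is *L-convex* if it has the next two properties. Here $\wedge$ and $\vee$ are the componentwise minimum and maximum, and $\mathbf 1$ is the all-one vector.

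**(LF1)** $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$ for all $p,q\in\operatorname{dom}g$.

**(LF2)** There is $r\in\mathbf R$ such that $g(p+\lambda\mathbf 1)=g(p)+\lambda r$ for all $p\in\operatorname{dom}g$ and $\lambda\in\mathbf R$.

The conjugacy theorem [13, Theorem 5.1] states that conjugation maps each of these classes onto the other. The long half of its proof in [13] is the passage from M-convexity to L-convexity, which rests on three results of that paper:

- the identification of M-convex polyhedra with base polyhedra (Theorem 3.3);
- the L-convexity of the Lovász extension of a submodular set function (Theorem 4.36);
- the equivalence of local and global submodularity (Theorem 4.26).

A later direct proof [14], valid for closed proper convex functions, avoids these results. It instead derives supermodularity from the exchange axiom, reduces the problem to two variables, and removes a boundedness assumption by a limit; see also [12, Chapter 8]. For set functions there is a short case analysis [15, Lemma 5]. It relies on an exchange swapping the values $x(u)$ and $y(u)$, whereas (M-EXC) guarantees only a small step.

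Our purpose is to show that one small step suffices. We add $\varepsilon\|x\|^2$ to $f$. This makes the exchange inequality strict, and it makes the conjugate finite and differentiable. One application of (M-EXC) then compares the gradients of the conjugate at two points (Lemma 3.2), and this comparison gives both (LF1) and (LF2) (Lemma 3.3). These two short lemmas are the whole of the long half. They need no base polyhedra, no supermodularity, no reduction to fewer variables, and no separate treatment of unbounded domains.

The ingredients have precedents. The regularization is Moreau's [10], and its relation to order properties is familiar from nonlinear Dirichlet forms [4]. Our gradient comparison is a form of the gross substitutes condition. This condition was linked to exchange properties by Fujishige–Yang [6] and Danilov–Koshevoy–Lang [5], and in real variables by Chen–Li [2, 3]. Deriving submodularity from it by differentiation is a standard argument in economics [1, Theorem 10], [9]. A different exchange axiom, which moves many coordinates at once, is shown to be dual to submodularity in [7, 8]. Our contribution is the use of the regularization to pass directly from (M-EXC) to both L-convexity axioms. In the converse direction (Lemma 3.4), the idea of taking a join and a meet of subgradients belongs to [13, Lemma 5.5]; we only shorten its execution.

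Section 2 collects the facts from convex analysis that we use. Section 3 contains the complete proof of the conjugacy theorem. The last two sections are supplements. Section 4 derives the local characterizations [13, Theorems 5.2 and 5.3], and Section 5 recovers the conjugacy theorem of [14] for closed proper convex functions.

## 2. PRELIMINARIES

### 2.1. Definitions and Notation

For $p,x\in\mathbf R^V$ we write $\langle p,x\rangle=\sum_{v\in V}p(v)x(v)$, $\|x\|^2=\langle x,x\rangle$, and $x(V)=\langle\mathbf 1,x\rangle$. A convex function $f:\mathbf R^V\to\mathbf R\cup\{+\infty\}$ is *proper* if $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is nonempty, *closed* if its epigraph is closed, and *polyhedral* if its epigraph is a polyhedron. We put
$$f[-p](x)=f(x)-\langle p,x\rangle,\qquad f^\bullet(p)=\sup_{x\in\mathbf R^V}\{\langle p,x\rangle-f(x)\}.$$
The subdifferential of $f$ at $x$ is $\partial f(x)$, and the one-sided directional derivative is $f'(x;d)$. The classes of polyhedral M-convex and L-convex functions are denoted by $\mathcal M$ and $\mathcal L$.

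### 2.2. Review of Standard Results on Convex Functions

None of the following facts involves M-convexity or L-convexity.

**THEOREM 2.1** ([16, Theorems 12.2 and 23.5]). *If $f$ is closed proper convex, then so is $g=f^\bullet$, and $g^\bullet=f$. Moreover,*
$$p\in\partial f(x)\iff x\in\arg\min f[-p]\iff x\in\partial g(p)\iff p\in\arg\min g[-x].$$

**THEOREM 2.2** ([16, Theorems 19.2 and 23.10]). *If $f$ is proper polyhedral convex, then so is $f^\bullet$. For $x\in\operatorname{dom}f$, the set $\partial f(x)$ is a nonempty polyhedron and*
$$f'(x;d)=\sup\{\langle p,d\rangle\mid p\in\partial f(x)\}\qquad(d\in\mathbf R^V).\tag{1}$$

In the same situation, discarding the affine pieces and constraints of $f$ that are inactive at $x$ shows that
$$f(x+d)=f(x)+f'(x;d)\qquad\text{for all $d$ near }\mathbf 0,\tag{2}$$
where both sides may be $+\infty$.

For a closed proper convex function $f$ and $\varepsilon>0$, define
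$$f_\varepsilon(x)=f(x)+\varepsilon\|x\|^2,\qquad g_\varepsilon=(f_\varepsilon)^\bullet.$$

**THEOREM 2.3** (Moreau [10]).
(i) *The function $g_\varepsilon$ is finite and continuously differentiable on $\mathbf R^V$, and $\nabla g_\varepsilon(p)$ is the unique minimizer of $f_\varepsilon[-p]$.*
(ii) *For every $p$, the value $g_\varepsilon(p)$ increases to $f^\bullet(p)$ as $\varepsilon\downarrow0$.*

*Proof.* (i): Since $f$ has an affine minorant, $f_\varepsilon[-p]$ is coercive. It is also closed and strictly convex, so it has exactly one minimizer. Thus $g_\varepsilon$ is finite, and by Theorem 2.1 this minimizer is its only subgradient at $p$. A finite convex function with a unique subgradient at every point is continuously differentiable [16, Theorems 25.1 and 25.5].

(ii): Interchange the suprema over $\varepsilon$ and $x$. ∎

## 3. CONJUGACY

**THEOREM 3.1** (Murota–Shioura [13, Theorem 5.1]). *If $f\in\mathcal M$ then $f^\bullet\in\mathcal L$, and if $g\in\mathcal L$ then $g^\bullet\in\mathcal M$. These two maps are mutually inverse bijections between $\mathcal M$ and $\mathcal L$.*

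Throughout this section, $f$ is a closed proper convex function and $g=f^\bullet$. We write $\nabla_u$ for the partial derivative in the coordinate $u$.

### 3.1. From M-convexity to L-convexity

The two sets of axioms are linked by a monotonicity property.

**(MON)** If $u\in V$ minimizes $p(w)-q(w)$ over $w\in V$, then $\nabla_ug_\varepsilon(p)\le\nabla_ug_\varepsilon(q)$.

**LEMMA 3.2.** *If $f$ satisfies* (M-EXC), *then* (MON) *holds for all $\varepsilon>0$ and $p,q\in\mathbf R^V$.*

*Proof.* Put $x=\nabla g_\varepsilon(p)$ and $y=\nabla g_\varepsilon(q)$, and suppose that $x(u)>y(u)$. Take $v$ from (M-EXC) and put $e=\chi_u-\chi_v$. Then $\langle x-y,e\rangle>0$, while $\langle p-q,e\rangle\le0$ by the choice of $u$. For small $\alpha>0$, (M-EXC) gives
$$\begin{aligned}
&f_\varepsilon[-p](x-\alpha e)+f_\varepsilon[-q](y+\alpha e)-f_\varepsilon[-p](x)-f_\varepsilon[-q](y)\\
&\qquad\le\ \alpha\langle p-q,e\rangle-2\varepsilon\alpha\langle x-y,e\rangle+4\varepsilon\alpha^2\ <\ 0.
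\end{aligned}$$
This is impossible, since $x$ minimizes $f_\varepsilon[-p]$ and $y$ minimizes $f_\varepsilon[-q]$. ∎

**LEMMA 3.3.** *If* (MON) *holds for all $\varepsilon>0$ and $p,q\in\mathbf R^V$, then $g$ satisfies* (LF1) *and* (LF2).

*Proof.* [(LF1)] Put $a=(p\vee q)-p=q-(p\wedge q)\ge\mathbf 0$ and
$$\varphi(t)=g_\varepsilon(p+ta)-g_\varepsilon((p\wedge q)+ta).$$
The two arguments differ by $p-(p\wedge q)$, which is nonnegative and vanishes at every $u$ with $a(u)>0$. Hence (MON) gives
$$\varphi'(t)=\sum_{u\in V}a(u)\{\nabla_ug_\varepsilon(p+ta)-\nabla_ug_\varepsilon((p\wedge q)+ta)\}\le0.$$
The inequality $\varphi(1)\le\varphi(0)$ reads $g_\varepsilon(p\vee q)+g_\varepsilon(p\wedge q)\le g_\varepsilon(p)+g_\varepsilon(q)$. Now let $\varepsilon\downarrow0$.

[(LF2)] Fix $\varepsilon>0$. For the points $\lambda\mathbf 1$ and $\mathbf 0$, (MON) applies in both orders and to every $u$, so $\nabla g_\varepsilon(\lambda\mathbf 1)=\nabla g_\varepsilon(\mathbf 0)$. With $r=\langle\mathbf 1,\nabla g_\varepsilon(\mathbf 0)\rangle$, every $x\in\operatorname{dom}f$ therefore satisfies
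$$\lambda x(V)-f_\varepsilon(x)\le g_\varepsilon(\lambda\mathbf 1)=g_\varepsilon(\mathbf 0)+\lambda r\qquad(\lambda\in\mathbf R).$$
This forces $x(V)=r$, and (LF2) follows from the definition of $f^\bullet$. ∎

### 3.2. From L-convexity to M-convexity

**LEMMA 3.4** (cf. [13, Lemma 5.5]). *If $g\in\mathcal L$, then $f=g^\bullet$ satisfies* (M-EXC).

*Proof.* For $x\in\operatorname{dom}f$ the function $g[-x]$ is bounded below, so (LF2) forces $x(V)=r$. Thus $g[-x]$ is submodular and invariant under adding multiples of $\mathbf 1$. Its set of minimizers $\partial f(x)$ is therefore closed under $\wedge$, $\vee$, and adding multiples of $\mathbf 1$.

Let $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$. The set $N=\{v\mid x(v)<y(v)\}$ is nonempty because $x(V)=y(V)$. For $v\in N$ put $e_v=\chi_u-\chi_v$ and
$$\Delta_v(\alpha)=f(x-\alpha e_v)+f(y+\alpha e_v)-f(x)-f(y).$$
By (1) and (2), for all small $\alpha>0$,
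$$\Delta_v(\alpha)=\alpha\sup\{\langle q-p,e_v\rangle\mid p\in\partial f(x),\ q\in\partial f(y)\}.$$
Suppose that (M-EXC) fails for $x,y,u$. Then all these suprema are positive, so there are $\lambda>0$, $p_v\in\partial f(x)$, and $q_v\in\partial f(y)$ with
$$\langle q_v-p_v,e_v\rangle\ge\lambda\qquad(v\in N).\tag{3}$$
Adding multiples of $\mathbf 1$, we arrange that $p_v(u)=0$ and $q_v(u)=\lambda$. Then (3) says that $q_v(v)\le p_v(v)$. Put
$$p=\bigvee_{v\in N}p_v,\qquad q=\bigwedge_{v\in N}q_v,\qquad a=(p\vee q)-p=q-(p\wedge q).\tag{4}$$
The vector $a$ is nonnegative, vanishes on $N$, and has $a(u)=\lambda$. Hence (LF1) gives
$$\begin{aligned}
&g[-x](p)+g[-y](q)-g[-x](p\vee q)-g[-y](p\wedge q)\\
&\qquad\ge\ \langle a,x-y\rangle\ \ge\ \lambda\{x(u)-y(u)\}\ >\ 0.
\end{aligned}\tag{5}$$
This is impossible, since $p\in\partial f(x)$ minimizes $g[-x]$ and $q\in\partial f(y)$ minimizes $g[-y]$. ∎

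*Proof of Theorem 3.1.* By Theorems 2.1 and 2.2, conjugation is an involution on the proper polyhedral convex functions. It maps $\mathcal M$ into $\mathcal L$ by Lemmas 3.2 and 3.3, and $\mathcal L$ into $\mathcal M$ by Lemma 3.4. ∎

## 4. CHARACTERIZATIONS

In [13], the local characterization of L-convexity is a step toward the conjugacy theorem. Here it is a by-product, because (MON) can be checked locally.

Let $\delta_S$ be the function equal to $0$ on $S$ and to $+\infty$ elsewhere. A nonempty polyhedron $S$ is *M-convex* if $\delta_S\in\mathcal M$, and *L-convex* if $\delta_S\in\mathcal L$. We denote these classes by $\mathcal M_0$ and $\mathcal L_0$. Written out, the conditions are the axioms (B-EXC) and (LS1), (LS2) of [13].

**THEOREM 4.1** ([13, Theorems 5.2 and 5.3]). *For a proper polyhedral convex function $f$ and $g=f^\bullet$, the following are equivalent:*

(i) $f\in\mathcal M$;

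(ii) $f'(x;\cdot)\in\mathcal M$ *for all* $x\in\operatorname{dom}f$;

(iii) $\partial f(x)=\arg\min g[-x]\in\mathcal L_0$ *for all* $x\in\operatorname{dom}f$;

(iv) $g\in\mathcal L$;

(v) $g'(p;\cdot)\in\mathcal L$ *for all* $p\in\operatorname{dom}g$;

(vi) $\partial g(p)=\arg\min f[-p]\in\mathcal M_0$ *for all* $p\in\operatorname{dom}g$.

*Proof.* By (1), $f'(x;\cdot)$ is the conjugate of $\delta_{\partial f(x)}$, and likewise for $g$. So Theorem 3.1 gives (i) ⇔ (iv), (ii) ⇔ (iii), and (v) ⇔ (vi). The first paragraph of the proof of Lemma 3.4 shows (iv) ⇒ (iii). Under (i), $f[-p]$ satisfies (M-EXC), so an exchange between two of its minimizers produces two minimizers. This shows (i) ⇒ (vi).

It remains to derive (iv) from either (ii) or (vi). Fix $\varepsilon>0$ and write $\xi(p)=\nabla g_\varepsilon(p)$, which is continuous in $p$.

*Claim.* For each $p_0\in\mathbf R^V$ there is $h\in\mathcal M$ such that $\xi(p)$ minimizes $h[-p]+\varepsilon\|\cdot\|^2$ for all $p$ near $p_0$.

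Under (ii), put $x_0=\xi(p_0)$ and $h(x)=f(x_0)+f'(x_0;x-x_0)$. Then $h\in\mathcal M$, and $h=f$ near $x_0$ by (2). For $p$ near $p_0$, the point $\xi(p)$ is therefore a local, and hence a global, minimizer of the convex function $h[-p]+\varepsilon\|\cdot\|^2$.

Under (vi), put $s(p)=p-2\varepsilon\xi(p)$. The first-order optimality condition for $\xi(p)$ is $s(p)\in\partial f(\xi(p))$, that is, $\xi(p)\in\partial g(s(p))$. Let $s_0=s(p_0)$ and $B=\partial g(s_0)$. By (1) and (2), $g$ agrees near $s_0$ with $g(s_0)+\delta_B^\bullet(\,\cdot-s_0)$, all of whose subgradients lie in $B$ by Theorem 2.1. Hence $\xi(p)\in B$ for $p$ near $p_0$. Take $h=f+\delta_B$. It belongs to $\mathcal M$ because $f$ is affine on $B=\arg\min f[-s_0]\in\mathcal M_0$. Since $h\ge f$ with equality at $\xi(p)$, the claim follows.

By the claim and Lemma 3.2 applied to $h$, every point has an open neighborhood in which (MON) holds for all pairs. Now let $p,q$ be arbitrary, and let $u$ minimize $p(w)-q(w)$. By compactness of the segment, for large $m$ any two consecutive points of
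$$p_i=q+\tfrac im(p-q)\qquad(i=0,\dots,m)$$
lie in one such neighborhood. As $p_i-p_{i-1}=(p-q)/m$, we get $\nabla_ug_\varepsilon(p_i)\le\nabla_ug_\varepsilon(p_{i-1})$ for $i=1,\dots,m$. Thus (MON) holds for $p,q$, and Lemma 3.3 yields (iv). ∎

## 5. EXTENSION TO CLOSED CONVEX FUNCTIONS

Lemmas 3.2 and 3.3 do not assume polyhedrality, and Lemma 3.4 uses it only to obtain (3). In general, approximate subgradients serve the same purpose.

**THEOREM 5.1** (Murota–Shioura [14]). *A closed proper convex function $f$ satisfies* (M-EXC) *if and only if $g=f^\bullet$ satisfies* (LF1) *and* (LF2).

We use the following counterpart of (1); see [16, Section 23]. If $F$ is closed proper convex, $z\in\operatorname{dom}F$, and $\eta>0$, then for every $d$,
$$\sup\{\langle s,d\rangle\mid F(z)+F^\bullet(s)-\langle s,z\rangle\le\eta\}=\inf_{\alpha>0}\frac{F(z+\alpha d)-F(z)+\eta}{\alpha}.\tag{6}$$

*Proof of Theorem 5.1.* Only the "if" part remains. For $x\in\operatorname{dom}f$ put $G_x=g[-x]+f(x)\ge0$. As in Lemma 3.4, $x(V)=r$, and $G_x$ is submodular and invariant under adding multiples of $\mathbf 1$.

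Suppose that (M-EXC) fails for $x,y,u$, and define $N\ne\emptyset$, $e_v$, and $\Delta_v$ as before. Each $\Delta_v$ is convex with $\Delta_v(0)=0$, so the failure means that $\Delta_v(\alpha)>0$ for all $\alpha>0$ and $v\in N$. Put $\mu=x(u)-y(u)$ and $k=|N|$. Choose successively real numbers $\beta,\eta,\lambda$ with
$$0<\beta<\mu/k,\qquad 0<\eta\le\min_{v\in N}\Delta_v(\beta),\qquad k\eta/\mu<\lambda<\eta/\beta.$$
Then $(\Delta_v(\alpha)+\eta)/\alpha\ge\eta/\beta$ for all $\alpha>0$. This follows from $\Delta_v(\alpha)>0$ when $\alpha\le\beta$, and from $\Delta_v(\alpha)/\alpha\ge\Delta_v(\beta)/\beta$ when $\alpha\ge\beta$.

Apply (6) to $F(x',y')=f(x')+f(y')$, with $z=(x,y)$ and $d=(-e_v,e_v)$. We obtain vectors $p_v,q_v$ satisfying (3) and $G_x(p_v)+G_y(q_v)\le\eta$. Normalize them as before, and define $p,q$ by (4). Since $G_x$ and $G_y$ are nonnegative and submodular,
$$G_x(p)+G_y(q)\le\sum_{v\in N}\{G_x(p_v)+G_y(q_v)\}\le k\eta.$$
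In particular $p,q\in\operatorname{dom}g$, so the computation (5) applies. It gives
$$G_x(p)+G_y(q)\ge G_x(p\vee q)+G_y(p\wedge q)+\lambda\mu\ge\lambda\mu>k\eta,$$
a contradiction. ∎
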